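\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\langle #1\rangle_{\xi}}
\newcommand{\X}{\mathcal X}

\begin{document}

\title{Sharp gain conditions for local and global feedback stabilization
of the mass balance equations of an extrusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the isothermal mass balance model of a screw extruder, in which a transport
equation is coupled to an ordinary differential equation for a moving interface. The screw
speed and the feed rate are affine functions of the measured die pressure. Diagne, Shang and
Wang gave a condition on the two gains that ensures exponential stability for small compatible
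$H^2$ data. We determine exactly which gains give local exponential stability and which give
global asymptotic stability. In particular, if the gains keep the controls in their physical
range for every interface position, then local exponential stability implies exponential
stability on the whole physical state space, in the $L^\infty$ norm and without smallness or
compatibility assumptions. We also identify the supremum of the decay rates.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the extrusion of food and polymers, the uniformity of the product depends
on keeping the pressure at the die close to a setpoint. Regulation is difficult because the
process is nonlinear and the material needs a variable time to travel from the feed to the
pressurized region. A survey of the controllers in use is given in \cite{Abeykoon}. For a
proportional controller, two basic questions are which gains stabilize the setpoint and from
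which initial states they do so.

We answer both questions for the isothermal bi-zone model of Diagne, Shang and Wang
\cite{DSW}. The barrel consists of a \emph{Partially Filled Zone (PFZ)} and a \emph{Fully
Filled Zone (FFZ)}, separated by a moving interface, and only the die pressure is measured.
Theorem~1 of \cite{DSW}, which is the closest earlier result, gives local exponential stability
in $H^2$. Its hypothesis amounts to $|\mu|<1$ for a combination $\mu$ of the two gains defined
in \eqref{gains} below. Open-loop well-posedness and local exact controllability are proved in
\cite{DSW2}. Diagne, Bekiaris-Liberis and Krstic \cite{DBK} wrote the model as a system with
state-dependent input delay and obtained global asymptotic stability with a different
controller, a nonlinear predictor that uses the interface position and the input history.
Backstepping designs for extrusion models with thermal effects are given in \cite{KSDK,ZQ}. To
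our knowledge, neither necessary conditions nor a global result for nonzero $\mu$ were known
for the static pressure feedback of \cite{DSW}.

Boundary stabilization of nonlinear hyperbolic equations is usually proved by estimates along
characteristics, as in \cite{GL}, or by weighted Lyapunov functions, as in \cite{CAB,DSW}. Both
methods typically give sufficient conditions for small data. Spectral analysis can give exact
conditions for the linearized system, see \cite{CW}. Passing from such conditions to global
stability is delicate even for scalar delay equations. For Wright's equation this was a
long-standing conjecture, whose computer-assisted proof was completed in \cite{BJ}. For a model
equation with state-dependent delay, \cite{MH} proves global stability in the delay-independent
region and gives a further criterion that can be checked numerically.

The contribution of this paper is Theorem~\ref{thm1}. Local exponential stability holds if and
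only if $-m_*<\mu<1$, where $m_*>1$ is the threshold in the linear criterion of Hayes
\cite{Hayes}. Global asymptotic stability holds if and only if $-m_*\le\mu<1$ and the feedback
produces physically meaningful controls at every interface position. Under these conditions
the convergence is exponential, uniformly over all physical initial data, except when
$\mu=-m_*$. There are three difficulties: 1) for large data the interface might reach the
feed; 2) for $\mu<-1$ stability depends on the size of the delay, which varies by a large amount
along a large solution; 3) at $\mu=-m_*$ the quadratic part of our estimates degenerates, so
that the sign of the higher order terms must be found at all amplitudes. The last point is
settled by an exact cubic identity (Lemma~\ref{lem4}).

Several of our tools are classical. Measuring time by the distance transported is standard for
threshold delays \cite{Smith}, and using the entry time of the material as independent variable
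is the idea behind predictor states \cite{BK,DBK}. Our integral estimates are in the spirit of
Popov \cite{Popov}, and inequality \eqref{cos} is a form of the Mandelstam--Tamm bound on
autocorrelations \cite{MT}.

Section~\ref{sec2} recalls the model. Section~\ref{sec3} states and proves the main result.
Section~\ref{sec4} evaluates the conditions on examples, and Section~\ref{sec5} concludes.

\section{Description of the model}\label{sec2}

We use the model of \cite{DSW}. The \emph{PFZ} occupies $[0,l(t)]$ and the \emph{FFZ} occupies
$[l(t),L]$. The controls are the screw speed $N(t)$ and the feed rate $F_{in}(t)$. The positive
constants $\zeta,\rho_o,\eta,K_d,B,S_{eff}$ are the screw pitch, the density, the viscosity, the
die conductance, a geometric coefficient and the effective section, and $V_{eff}=\zeta S_{eff}$.
Put
\[
c=\frac{B\rho_o}{K_d},\qquad g(l)=\frac{L-l}{c+L-l}.
\]
After the \emph{PFZ} is rescaled to $x\in(0,1)$, the interface and the filling ratio $f_p$
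satisfy
\begin{gather}
\dot l=\zeta N\,\frac{g(l)-f_p(t,1)}{1-f_p(t,1)},\qquad l(0)=l^0,\label{eql}\\
\partial_tf_p+\frac{\zeta N-x\dot l}{l}\,\partial_xf_p=0,\qquad
f_p(t,0)=u(t):=\frac{F_{in}(t)}{\rho_oV_{eff}N(t)},\qquad f_p(0,\cdot)=f_p^0.\label{eqf}
\end{gather}
The measured output is the pressure difference at the die,
\begin{equation}\label{eqP}
\Delta P=\frac{\eta\rho_oV_{eff}}{K_d}\,N\,g(l).
\end{equation}
The physical state space is
\[
\X=\{(l,f)\in(0,L)\times L^\infty(0,1):\ f\ge0,\ \|f\|_{L^\infty}<1\},
\]
and the physical range of the controls is
\begin{equation}\label{range}
N>0,\qquad 0\le u<1 .
\end{equation}

A \emph{solution} is a trajectory in $\X$, with continuous controls satisfying \eqref{range},
such that $l$ is locally Lipschitz, $f_p$ carries its initial and boundary values along the
characteristics $\zeta\int_0^tN-xl(t)=\mathrm{const}$, and \eqref{eql} holds almost everywhere.
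We take a Borel representative of $f_p^0$ with values in $[0,\|f_p^0\|_{L^\infty}]$. Then
$\dot l\le g(0)\zeta N<\zeta N$, so the characteristics cross $x=1$ transversally and the choice
of representative does not matter.

\section{Main result and its proof}\label{sec3}

Fix $l_e\in(0,L)$ and $N_e>0$. The corresponding equilibrium has filling ratio $f_e=g(l_e)$,
feed rate $F_e=\rho_oV_{eff}N_ef_e$ and pressure difference $\Delta P_e$ given by \eqref{eqP}.
The feedback of \cite{DSW} is
\begin{equation}\label{feed}
N-N_e=k_1(\Delta P-\Delta P_e),\qquad F_{in}-F_e=k_2(\Delta P-\Delta P_e).
\end{equation}
We introduce the dimensionless gains
\begin{equation}\label{gains}
\kappa_1=\frac{k_1\Delta P_e}{N_e},\qquad \kappa_2=\frac{k_2\Delta P_e}{F_e},\qquad
\mu=\frac{\kappa_2-\kappa_1}{1-\kappa_1}.
\end{equation}
As in \cite{DSW}, we assume throughout that $\kappa_1\ne1$. Otherwise \eqref{eqP} and
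\eqref{feed} force $N=0$ whenever $l\ne l_e$. The geometry enters through
\[
\Lambda=c+L-l_e,\qquad h=\frac{l_e}{\Lambda},\qquad a=\frac{l_e}{c+L}=\frac h{1+h},\qquad
b=\frac{L-l_e}{c}=\frac{f_e}{1-f_e}.
\]
Define $m_a>0$ and $m_*>1$ by
\begin{equation}\label{thresholds}
m_a=\min\Big\{\frac1b,\frac ba\Big\},\qquad \frac{\arccos(-1/m_*)}{\sqrt{m_*^2-1}}=h .
\end{equation}
The last quotient decreases from $+\infty$ to $0$ on $(1,\infty)$, so $m_*$ is well defined.
Finally, let
\begin{equation}\label{alpha}
\alpha=\max\{\operatorname{Re}\lambda:\ \lambda+1=\mu e^{-\lambda h}\},\qquad
\omega_*=-\frac{\zeta N_e}{\Lambda}\,\alpha .
\end{equation}

We call the gains \emph{admissible} if, for every $l\in(0,L)$, equations \eqref{eqP} and
\eqref{feed} determine controls that satisfy \eqref{range}. This is necessary for the closed
loop to be defined on all of $\X$. The next two propositions are proved in the Appendix.

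\begin{prop}\label{prop1}
The gains are admissible if and only if $\kappa_1\le b/(a+b)$ and $-m_a\le\mu\le1$.
\end{prop}

\begin{prop}\label{prop2}
Let $\mu\ne1$. If the gains are admissible, every datum in $\X$ gives a unique solution of
\eqref{eql}--\eqref{eqP}, \eqref{feed} on $[0,\infty)$. For general gains, there is
$\varepsilon_0>0$ such that every datum in $\X$ with $|l^0-l_e|<\varepsilon_0$ gives a unique
maximal solution, and this solution is global if it satisfies $|l-l_e|\le\varepsilon_0$ as long
as it exists.
\end{prop}

A datum in $\X$ is \emph{compatible} if $f_p^0\in H^2(0,1)$ and
\begin{equation}\label{compat}
f_p^0(0)=u(0),\qquad \dot u(0)+\frac{\zeta N(0)}{l^0}(f_p^0)'(0)=0,
\end{equation}
where $N(0),u(0),\dot u(0)$ are computed from \eqref{eql}, \eqref{eqP} and \eqref{feed}. Set
\[
E(t)=|l(t)-l_e|+\|f_p(t,\cdot)-f_e\|_{L^\infty},\qquad
E_2(t)=|l(t)-l_e|+\|f_p(t,\cdot)-f_e\|_{H^2}.
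\]
The equilibrium is \emph{locally exponentially stable in $L^\infty$}, with rate $\omega>0$, if
there is $M$ such that all data in $\X$ with $E(0)$ small enough give global solutions with
\begin{equation}\label{decay}
E(t)\le Me^{-\omega t}E(0),\qquad t\ge0 .
\end{equation}
Local exponential stability \emph{in $H^2$} is defined in the same way, with $E_2$ and
compatible data. The equilibrium is \emph{globally asymptotically stable} if every datum in $\X$
gives a global solution with $E(t)\to0$, and $\sup_{t\ge0}E(t)\to0$ as $E(0)\to0$.

\begin{thm}\label{thm1}
Consider the closed-loop system \eqref{eql}--\eqref{eqP}, \eqref{feed} with $\kappa_1\ne1$.
\begin{enumerate}
\item The equilibrium is locally exponentially stable, in $L^\infty$ or in $H^2$, if and only if
\begin{equation}\label{loc}
-m_*<\mu<1 .
\end{equation}
In that case $\omega_*>0$. In both norms, every rate $\omega\in(0,\omega_*)$ holds and no rate
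$\omega>\omega_*$ does.
\item The equilibrium is globally asymptotically stable if and only if
\begin{equation}\label{glob}
\kappa_1\le\frac b{a+b}\qquad\text{and}\qquad-\min\{m_a,m_*\}\le\mu<1 .
\end{equation}
\item Assume \eqref{glob} and $\mu\ne-m_*$, and let $\omega\in(0,\omega_*)$. Then there is $M$
such that \eqref{decay} holds for all data in $\X$. Moreover, for every $\delta>0$ there is
$M_\delta$ such that
\[
E_2(t)\le M_\delta e^{-\omega t}E_2(0),\qquad t\ge0,
\]
for all compatible data with $\delta\le l^0\le L-\delta$ and $f_p^0\le1-\delta$.
\end{enumerate}
\end{thm}

\begin{remark}
At the equilibrium, the derivatives of the right-hand side of \eqref{eql} with respect to
$l$, $N$ and $f_p(t,1)$ are
\[
a_1=\frac{\zeta N_eg'(l_e)}{1-f_e}<0,\qquad a_2=0,\qquad a_3=-\frac{\zeta N_e}{1-f_e},
\]
and \eqref{solved} below gives $du/dl=\mu g'(l_e)$. The hypothesis of \cite[Theorem~1]{DSW}
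therefore reads $|a_3\mu g'(l_e)|<|a_1|$, that is, $|\mu|<1$. Since $m_*>1$, part 1) strictly
contains that theorem, and $m_*\to\infty$ as $h\to0$.
\end{remark}

\begin{remark}
By Proposition~\ref{prop1}, for admissible gains local exponential stability is equivalent to
\eqref{decay} on all of $\X$. For admissible gains with $\mu=-m_*$, the equilibrium is globally
asymptotically stable but not exponentially stable.
\end{remark}

\noindent{\bf Proof of Theorem \ref{thm1}:} We proceed in four steps. The letter $C$ denotes
constants that may depend on the parameters, the gains and the chosen rate, but not on the
solution or on time.

\medskip
{\it Step 1. Reduction to a scalar delay equation.}

Let
\[
d=\frac{l-l_e}{\Lambda},\qquad y=\frac d{1-d},\qquad\text{so that}\qquad
d=\frac y{1+y},\qquad g(l)=f_e-(1-f_e)y .
\]
As $l$ runs through $(0,L)$, $y$ increases through $(-a,b)$. By \eqref{eqP},
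$\Delta P/\Delta P_e=(1-y/b)N/N_e$. Inserting this in \eqref{feed} gives
\begin{equation}\label{solved}
N(1+\beta y)=N_e,\qquad u=f_e-(1-f_e)\mu y,\qquad\text{where }
\beta=\frac{\kappa_1}{b(1-\kappa_1)} .
\end{equation}
If $\mu=1$, then $u=g(l)$, and every constant state $(l,g(l))$ with $l$ near $l_e$ is a
compatible equilibrium. None of the stability properties can then hold. From now on $\mu\ne1$.

We use the time variable $s=\frac\zeta\Lambda\int_0^tN$, and a prime denotes $d/ds$. Put
\[
R=h+1,\qquad \xi(s)=s-l/\Lambda=s-h-d(s).
\]
Since $f_p$ is constant along characteristics, there is a function $v$ such that
\begin{equation}\label{repr}
f_p(t,x)=f_e-(1-f_e)\,v(s-xl/\Lambda).
\end{equation}
On $(\xi(0),0)$ it is given by $f_p^0$. With $z(s)=v(\xi(s))$, the closed-loop system becomes
\begin{equation}\label{sys}
1-d'=\xi'=\frac{1+y}{1+z},\qquad v(s)=\mu y(s)\qquad(s\ge0).
\end{equation}
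Along every solution,
\begin{equation}\label{apriori}
-1<-a<y<b,\qquad -1<v\le b,\qquad 0<s-\xi(s)<R .
\end{equation}
The map $s\mapsto\xi(s)$ is increasing and locally bi-Lipschitz. We write
$D=(\xi')^{-1}\,d/ds$ for the derivative with respect to $\xi$. From \eqref{sys},
\begin{equation}\label{Dy}
Dy=(1+y)(z-y).
\end{equation}
The quantity
\[
n(s)=|y(s)|+\|v\|_{L^\infty(\xi(s),s)}
\]
is uniformly bounded and satisfies $C^{-1}E(t)\le n(s)\le CE(t)$.

Our main unknown is the function $Y$ below, which is proportional to the deviation of the total
mass in the barrel from its equilibrium value. We also need a remainder $H\ge0$:
\[
Y(s)=\frac1{1-\mu}\Big(d(s)+\int_{\xi(s)}^sv(\sigma)\,d\sigma\Big),\qquad
H(s)=\int_0^{d(s)}\sigma\,\big(1+v(s-h-\sigma)\big)\,d\sigma .
\]
Write $\|Y\|_s=\max_{[s-2R,s]}|Y|$.

\begin{lem}\label{lem1}
Every solution satisfies, for $s\ge0$,
\begin{equation}\label{basic}
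Y'=-y,\qquad |Y(s)|\le Cn(s),\qquad n(s)\le Ce^{Cs}n(0),\qquad
\Big|s-\frac{\zeta N_e}\Lambda t\Big|\le C .
\end{equation}
For $s\ge R$,
\begin{gather}
A:=Y-d=\mu Y(\xi),\label{A}\\
Y'(s)+Y(s)-\mu Y(s-h)=H'(s).\label{dde}
\end{gather}
For $s\ge2R$,
\begin{equation}\label{quad}
n(s)\le C\|Y\|_s,\qquad |H'(s)|\le C\|Y\|_s^2 .
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem1}:}
By \eqref{sys}, $(1-\mu)Y'=1-(1+z)\xi'+\mu y=-(1-\mu)y$. The bound on $Y$ is immediate. By
\eqref{Dy},
\[
D|y|\le(1+b)|z|\le(1+b)\Big(n(0)+|\mu|\max_{[0,s]}|y|\Big).
\]
Since $\xi(s)-\xi(0)\le s+R$, Gronwall's lemma in the variable $\xi$ gives the bound on $n$. By
\eqref{solved},
\begin{equation}\label{time}
\frac{\zeta N_e}\Lambda\,t=\int_0^s(1+\beta y)\,d\sigma=s-\beta\big(Y(s)-Y(0)\big),
\end{equation}
which completes \eqref{basic}.

For $s\ge R$ we have $v=-\mu Y'$ on $[s-R,s]$. Hence $(1-\mu)Y=d-\mu Y+\mu Y(\xi)$, which is
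\eqref{A}. Writing $H=\int_\xi^{s-h}(s-h-\sigma)(1+v(\sigma))\,d\sigma$ and using \eqref{sys},
we get
\begin{equation}\label{Hprime}
H'=\int_\xi^{s-h}(1+v)\,d\sigma-(1+y)d=\int_\xi^{s-h}v\,d\sigma-yd .
\end{equation}
The last integral equals $\mu Y(\xi)-\mu Y(s-h)$, and $d+yd=y$. With \eqref{A} this proves
\eqref{dde}. Finally, \eqref{A} gives $|y(s)|\le C\max_{[s-R,s]}|Y|$, and \eqref{Hprime} gives
$|H'(s)|\le C\sup_{[s-R,s]}y^2$. These two bounds imply \eqref{quad}. \qed

\begin{lem}\label{lem2}
Let $\delta>0$, and consider a solution with $l^0\ge\delta$ and $1+v\ge\delta$. For $s\ge3R$ the
state is compatible and $E_2(t)\le C_\delta\sup_{[s-2R,s]}n$. If the datum is compatible, then
also $E_2(t)\le C_\delta E_2(0)$ for $s\le3R$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem2}:}
We have $y'=(1+y)^2(z-y)/(1+z)$. Thus $y$ is $C^1$ where $z$ is continuous and $C^2$ where $z$
is $C^1$, and there
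\begin{equation}\label{derivs}
|y'(s)|\le C_\delta n(s),\qquad |y''(s)|\le C_\delta\big(n(s)+|v'(\xi(s))|\big),
\end{equation}
respectively. By \eqref{repr}, $E_2(t)\le C\big(n(s)+\|v'\|_{H^1(\xi(s),s)}\big)$, and conditions
\eqref{compat} for the state at time $s$ say that $v$ and $v'$ are continuous at $s$. Now
$v=\mu y$ is continuous on $[0,\infty)$, hence $C^1$ on $[R,\infty)$ and $C^2$ on $[2R,\infty)$.
The first assertion follows from \eqref{derivs}.

For a compatible datum, $v$ is continuous at $0$, so $y$ is $C^1$ on $[0,\infty)$. Then $v$ is
$C^1$ across $0$, so $y$ is $C^2$ on $[0,\infty)$. On $[\xi(0),0]$ the $H^2$ and $C^1$ norms of
$v$ are at most $C_\delta E_2(0)$. The second assertion follows from \eqref{derivs} and
\eqref{basic}. \qed

\medskip
{\it Step 2. Local stability and necessity of the conditions.}

We use two classical facts. First, $\alpha<0$ if and only if \eqref{loc} holds \cite{Hayes}.
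Second, for every $\gamma>\alpha$, a continuous function $X$ on $[s_0-h,\infty)$ that solves
$X'+X-\mu X(\cdot-h)=\varphi$ for $s\ge s_0$ satisfies
\begin{equation}\label{voc}
|X(s)|\le Ce^{\gamma(s-s_0)}\max_{[s_0-h,s_0]}|X|
+C\int_{s_0}^se^{\gamma(s-\sigma)}|\varphi(\sigma)|\,d\sigma ,
\end{equation}
see \cite[Chapter~1]{HVL}. We also note that
\begin{equation}\label{positive}
\mu<-m_*\quad\Longrightarrow\quad\alpha>0 .
\end{equation}
Indeed, for $\vartheta\in(\pi/2,\pi)$ put $\alpha_\vartheta=-1-(\vartheta/h)\cot\vartheta$. Then
$\alpha_\vartheta+i\vartheta/h$ is a root in \eqref{alpha} when
$-\mu=\vartheta e^{h\alpha_\vartheta}/(h\sin\vartheta)$. Both $\alpha_\vartheta$ and this value of
$-\mu$ increase strictly to $+\infty$, and they equal $0$ and $m_*$ at
$\vartheta=\arccos(-1/m_*)$.

\emph{Sufficiency of \eqref{loc}.} Let $\alpha<\gamma<0$ and
$Q(s)=\max_{0\le\sigma\le s}e^{-\gamma\sigma}|Y(\sigma)|$. We use \eqref{basic} on $[0,2R]$, and
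\eqref{dde}, \eqref{quad}, \eqref{voc} with $s_0=2R$ afterwards. This gives
$Q(s)\le Cn(0)+CQ(s)^2$ as long as the solution exists. Since $Q$ is continuous and
$Q(0)\le Cn(0)$, we get $Q\le2Cn(0)$ when $n(0)$ is small. Hence there is $\varepsilon_1>0$ such
that
\begin{equation}\label{localdecay}
n(0)\le\varepsilon_1\quad\Longrightarrow\quad n(s)\le Ce^{\gamma s}n(0),
\end{equation}
and the solution is global by Proposition~\ref{prop2}. By \eqref{basic}, this is \eqref{decay}
with $\omega=-\gamma\zeta N_e/\Lambda$. Lemma~\ref{lem2} gives the same estimate in $H^2$.

\emph{Necessity of \eqref{loc} and optimality of $\omega_*$.} Let $\lambda$ be a root in
\eqref{alpha} with $\operatorname{Re}\lambda=\alpha$, and let
$X(s)=\varepsilon\operatorname{Re}e^{\lambda s}$. For small $\varepsilon>0$, the contraction
principle gives $d_0=O(\varepsilon)$ with $d_0=X(0)-\mu X(-h-d_0)$. Take the datum
\[
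d(0)=d_0,\qquad v=-\mu X'\ \text{ on }(-h-d_0,0).
\]
Then $n(0)\le C\varepsilon$ and $Y(0)=X(0)$. On $[-2R,0)$ we set $Y=X$, $y=-X'$ and $v=\mu y$.
With this extension, the proof of Lemma~\ref{lem1} gives \eqref{dde} for almost all $s\ge0$,
with
\[
|H'(s)|\le C\|Y\|_s^2+C\varepsilon^2\,\mathbf 1_{[0,R]}(s).
\]
As $Y-X$ vanishes for $s\le0$, \eqref{voc} yields, for each $\gamma>\alpha$,
\begin{equation}\label{approx}
|Y(s)-X(s)|\le C\int_0^se^{\gamma(s-\sigma)}|H'(\sigma)|\,d\sigma .
\end{equation}
On any fixed bounded interval, \eqref{basic} and Proposition~\ref{prop2} show that the solution
exists for small $\varepsilon$, with $n=O(\varepsilon)$. Hence $Y=X+O(\varepsilon^2)$ there.

Suppose that local exponential stability holds with rate $\omega$, and put
$\gamma_0=-\omega\Lambda/(\zeta N_e)$. Then $|Y(s)|\le C\varepsilon e^{\gamma_0s}$ for $s\ge3R$.
In the $H^2$ case this follows by starting from time $s=3R$, when the state is compatible and
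$E_2\le C\varepsilon$ by Lemma~\ref{lem2}. Dividing by $\varepsilon$ and letting
$\varepsilon\to0$, we find $|\operatorname{Re}e^{\lambda s}|\le Ce^{\gamma_0s}$ for all $s\ge3R$.
Thus $\alpha\le\gamma_0<0$, which means that \eqref{loc} holds and $\omega\le\omega_*$. Part 1)
is proved.

\emph{Necessity of \eqref{glob}.} Suppose that the equilibrium is globally asymptotically
stable. A solution starts from every $l^0\in(0,L)$, so the gains are admissible. By
Proposition~\ref{prop1} and \eqref{positive}, it remains to exclude $\alpha>0$. If $\alpha>0$,
take the data above and $\gamma\in(\alpha,2\alpha)$ in \eqref{approx}. As long as
$|Y(s)|\le2\varepsilon e^{\alpha s}$, we obtain
\[
|Y(s)-X(s)|\le C_1\varepsilon^2e^{2\alpha s}.
\]
By continuity, both bounds persist up to the time $s_\varepsilon$ defined by
$C_1\varepsilon e^{\alpha s_\varepsilon}=1/2$. There is
$s\in[s_\varepsilon-C_2,s_\varepsilon]$, with $C_2$ independent of $\varepsilon$, at which
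$X(s)=\varepsilon e^{\alpha s}$. At that time $Y(s)\ge e^{-\alpha C_2}/(4C_1)$. Since
$|Y|\le Cn$ and $n(0)\le C\varepsilon$, this contradicts stability.

\medskip
{\it Step 3. An integral estimate for solutions of arbitrary size.}

From now on we assume \eqref{glob}, so that all solutions are global. For $T\ge2R$ write
\[
\av\varphi=\int_R^T\varphi\,ds,\qquad \ax\varphi=\int_R^T\varphi\,\xi'\,ds,\qquad
I_j=\Big\langle\frac{y^j}{1+y}\Big\rangle\quad(j=2,4).
\]
Let $\bar n(\tau)=\sup_{|s-\tau|\le R}n(s)$. We write
\[
U\preceq V\quad\text{if}\quad U\le V+C\big(\bar n(R)+\bar n(T)\big),
\]
and $U\simeq V$ if $U\preceq V$ and $V\preceq U$. These relations hide only additive boundary
terms, and no multiplicative constants. Our aim is to prove $\av{y^4}\preceq0$.

\begin{lem}\label{lem3}
Let $\psi=\ln(1+y)$. For every continuous $\varphi$ on $[-a,b]$ and every integer $j\ge1$,
\begin{gather}
\ax{\varphi(y)}\simeq\av{\varphi(y)},\qquad \ax{z\varphi(y)}\simeq\av{y\varphi(y)},\label{r1}\\
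\ax{z^j}\simeq\mu^j\av{y^j},\qquad \ax{A^2}\simeq\mu^2\av{Y^2},\label{r2}\\
\ax{A^jz}\simeq0,\qquad \ax{Ay}\simeq-\av{y\psi},\qquad
\ax{Ay(z-y)}\simeq\av{y^2-y\psi},\label{r3}\\
I_2\simeq(\mu^2-1)\av{Y^2}.\label{r4}
\end{gather}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem3}:}
The expressions $\varphi(y)(1-\xi')=\varphi(y)y'/(1+y)^2$ and
$\varphi(y)(z-y)\xi'=\varphi(y)y'/(1+y)$ are derivatives of functions of $y$ that are $O(|y|)$.
This gives \eqref{r1}. Relations \eqref{r2} follow from $z=\mu y(\xi)$ and \eqref{A} by a change
of variable, which moves each endpoint by less than $R$.

By \eqref{A} and \eqref{Dy},
\[
DA=-z,\qquad D\psi=z-y,\qquad D(y-\psi)=y(z-y).
\]
Hence $\ax{A^jz}\simeq0$, and integration by parts gives $\ax{A(z-y)}\simeq\ax{z\psi}$ and
$\ax{Ay(z-y)}\simeq\ax{z(y-\psi)}$. With \eqref{r1} this proves \eqref{r3}. Finally, by
\eqref{sys}, $(1+y)d=y$ and $Y'=-y$,
\[
\mu^2\av{Y^2}\simeq\ax{A^2(1+z)}=\av{(Y-d)^2(1+y)}
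=\av{Y^2+Y^2y-2Yy}+I_2\simeq\av{Y^2}+I_2 ,
\]
which is \eqref{r4}. \qed

\medskip
If $|\mu|\le1$, then \eqref{r4} gives $I_2\preceq0$, hence $\av{y^4}\preceq0$. For the rest of
this step we therefore suppose that $m:=-\mu>1$, and we put
\[
\nu=\sqrt{m^2-1},\qquad \theta=\arccos(-1/m)=\pi-\arctan\nu,\qquad q=(\nu h/\theta)^2 .
\]
The condition $m\le m_*$ means $q\le1$. The condition $m\le m_a$ gives $b\le1/m$ and
$m^2\le\frac1b\cdot\frac ba=1+\frac1h$, that is, $\nu^2h\le1$. Thus
\begin{equation}\label{facts}
-1<y,z\le b\le\frac1m,\qquad q\le\min\Big\{1,\frac1{\nu^2\theta^2}\Big\}.
\end{equation}
The key point is that the integral of $y^3$ is bounded above by a quartic quantity.

\begin{lem}\label{lem4}
We have
\begin{equation}\label{cubic}
\av{y^3}\preceq5(m-1)I_4,\qquad (6-5m)I_4\preceq I_2-\av{y^2}.
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem4}:}
Define
\[
r=z-m^2y-\nu^2A,\qquad G=z^2-m^2y^2,\qquad \chi=y^2-2y\psi+\frac{y^2}{1+y}.
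\]
A direct computation shows that
\begin{equation}\label{chi}
\frac{y^4}{1+y}-\chi=y^3-2y^2+2y\psi=2y\int_0^y\frac{\sigma^2}{1+\sigma}\,d\sigma\ge0 .
\end{equation}
Lemma~\ref{lem3} gives
\[
\ax{(z-m^2y)^2}\simeq m^2\nu^2\av{y^2},\qquad
\ax{A(z-m^2y)}\simeq m^2\av{y\psi},\qquad
\nu^2\ax{A^2}\simeq m^2I_2 .
\]
Expanding $r^2$ and using \eqref{chi}, we obtain
\begin{equation}\label{rsq}
\ax{r^2}\simeq m^2\nu^2\av\chi\le m^2\nu^2I_4 .
\end{equation}
Since $y^2z^2\ge2y^3z-y^4$, \eqref{r1} gives $\av{y^4}\preceq\ax{y^2z^2}$. Therefore, by
\eqref{r1}, \eqref{r2} and $1+y\le2$,
\begin{equation}\label{Gsq}
\ax{G^2}\preceq(2m^4-2m^2)\av{y^4}\le4m^2\nu^2I_4 .
\end{equation}
Substituting $\nu^2A=z-m^2y-r$, one checks the polynomial identity
\[
\nu^4A^2z+2m^2\nu^2Ay(z-y)=z^3-(2m^2+m^4)y^2z+2m^4y^3-2rG+zr^2 .
\]
We apply $\ax\cdot$ and Lemma~\ref{lem3} to it:
\[
2m^2\nu^2\av{y^2-y\psi}\simeq m^2(\nu^2-1-m)\av{y^3}-2\ax{rG}+\ax{zr^2}.
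\]
By \eqref{chi} and the first relation in \eqref{rsq}, this can be rewritten as
\[
m^2(1+m)\av{y^3}\simeq m^2\nu^2I_4-\ax{(1-z)r^2}-2\ax{rG}.
\]
Here $z<1$ and $-2rG\le2r^2+G^2/2$. So \eqref{rsq} and \eqref{Gsq} yield
$m^2(1+m)\av{y^3}\preceq5m^2\nu^2I_4$, which is the first claim. The second follows from the
identity $I_2-\av{y^2}=I_4-\av{y^3}$. \qed

\medskip
The next lemma brings in the size of the delay.

\begin{lem}\label{lem5}
We have
\begin{gather}
\frac\theta\nu\big(I_2-q\av{y^2}\big)\preceq2\av{yH},\label{freq}\\
2\av{yH}\le\frac1mI_2,\label{crude}\\
2\av{yH}\preceq\av{y^3}+\frac{32}{21}(1+m)I_4 .\label{fine}
\end{gather}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem5}:}
Multiplying \eqref{dde} by $Y$ and integrating by parts gives
\begin{equation}\label{corr}
\av{yH}\simeq\av{Y^2}+m\av{Y\,Y(\cdot-h)}.
\end{equation}
For all real $\sigma$,
\begin{equation}\label{cos}
\cos\sigma\ge\cos\theta-\frac{\sin\theta}{2\theta}(\sigma^2-\theta^2).
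\end{equation}
Indeed, the difference of the two sides is even and vanishes at $\theta$. Its derivative
$\sigma\big(\frac{\sin\theta}\theta-\frac{\sin\sigma}\sigma\big)$ is negative on $(0,\theta)$ and
positive on $(\theta,\pi]$. Beyond $\pi$ the right-hand side decreases, while
$\cos\sigma\ge\cos\pi$.

Let $\tilde Y$ be the continuous function that equals $Y$ on $[R,T]$, vanishes outside
$[R-1,T+1]$, and is affine on the two remaining intervals. We apply Plancherel's theorem to
$\tilde Y$ and use \eqref{cos}, with $\sigma$ equal to $h$ times the frequency. Since
$m\cos\theta=-1$ and $m\sin\theta=\nu$,
\[
\int_{\mathbb R}\big(\tilde Y^2+m\tilde Y\,\tilde Y(\cdot-h)\big)\,ds\ge
\frac\nu{2\theta}\int_{\mathbb R}\big(\theta^2\tilde Y^2-h^2(\tilde Y')^2\big)\,ds .
\]
Replacing these integrals by those of $Y$ over $[R,T]$ produces only boundary terms. Then
\eqref{corr} and \eqref{r4} give \eqref{freq}.

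Where $y\le0$ we have $yH\le0$. Where $y>0$ we have $0<d\le b/(1+b)$ and $2H\le(1+b)d^2$, so
$2yH\le b\,yd\le y^2/(m(1+y))$. This proves \eqref{crude}.

To prove \eqref{fine}, let $p=d$ where $y\ge0$ and $p=y$ where $y<0$. Then $p$ lies between $0$
and $d$, and
\[
|p|\le|y|,\qquad yp^2\le y^3,\qquad p'\le1 .
\]
The last bound holds because $d'<1$ and $y'=(1+y)^2d'$. For $\tau\in(0,1)$ set
$y_\tau(s)=y(s-h-\tau p(s))$. Since $1+v>0$, for either sign of $y$ we have
\[
2yH\le2y\int_0^p\sigma\big(1+v(s-h-\sigma)\big)\,d\sigma
=yp^2-2myp^2\int_0^1\tau y_\tau\,d\tau
\le y^3+2m\int_0^1\tau|y|^3|y_\tau|\,d\tau .
\]
The map $s\mapsto s-h-\tau p(s)$ has derivative at least $1-\tau$ and moves points by less than
$R$. Hence $(1-\tau)\av{y_\tau^4}\preceq\av{y^4}$, uniformly in $\tau$. By Young's inequality,
\[
|y|^3|y_\tau|\le(1-\tau)^{-1/4}\Big(\frac34y^4+\frac14(1-\tau)y_\tau^4\Big).
\]
As $\int_0^1\tau(1-\tau)^{-1/4}d\tau=16/21$, we get
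$2\av{yH}\preceq\av{y^3}+\frac{32}{21}m\av{y^4}$. By \eqref{facts},
$m\av{y^4}\le(1+m)I_4$, and \eqref{fine} follows. \qed

\begin{lem}\label{lem6}
Under \eqref{glob}, every solution satisfies $\av{y^4}\preceq0$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem6}:}
Only the case $m>1$ remains. Then $\av{y^4}\le2I_4\le2I_2$, so it is enough to prove
$I_4\preceq0$ or $I_2\preceq0$.

\emph{Case 1) $1<m\le1.08$.} Here $\nu<0.408$, so $\theta/\nu\ge(\pi-\nu)/\nu>6.6$. Since $q\le1$,
Lemma~\ref{lem4} gives $0.6\,I_4\preceq I_2-q\av{y^2}$ and $\av{y^3}\preceq0.4\,I_4$. Also
$\frac{32}{21}(1+m)<3.17$. Then \eqref{freq} and \eqref{fine} give
\[
3.96\,I_4\preceq2\av{yH}\preceq3.57\,I_4 ,
\]
so that $I_4\preceq0$.

\emph{Case 2) $m>1.08$.} We combine \eqref{freq} and \eqref{crude} with $q\le(\nu\theta)^{-2}$ and
$\nu/m=\sin\theta$. This gives
\begin{equation}\label{Psi}
\Psi I_2\preceq\av{y^2},\qquad
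\Psi:=\nu^2\theta(\theta-\sin\theta)=\theta(\theta-\sin\theta)\tan^2\theta .
\end{equation}
We claim that $\Psi$ increases with $m$. Since $(1-\cos\sigma)/\sigma^2$ decreases on $(0,\pi)$,
\[
\theta-\sin\theta=\int_0^\theta(1-\cos\sigma)\,d\sigma\ge\frac\theta3(1-\cos\theta).
\]
Therefore, for $\theta\in(\pi/2,\pi)$,
\[
\frac{d\ln\Psi}{d\theta}=\frac1\theta+\frac{1-\cos\theta}{\theta-\sin\theta}+\frac4{\sin2\theta}
\le\frac4\theta-4<0 ,
\]
and the claim follows because $\theta$ decreases with $m$. Moreover,
$\Psi\ge\nu^2(\pi-\nu)(\pi-2\nu)$ for $\nu<1$. At $m=1.08$ this gives
$\Psi>0.1664\cdot2.733\cdot2.325>1.05$, and at $m=1.2$ it gives
$\Psi>0.44\cdot2.477\cdot1.813>1.9$.

If $1.08<m\le1.2$, then $\av{y^2}\preceq I_2$ by Lemma~\ref{lem4}, while $\Psi>1.05$. If $m>1.2$,
then $\av{y^2}\le(1+1/m)I_2\le\frac{11}6I_2$, while $\Psi>1.9$. In both cases \eqref{Psi} implies
$I_2\preceq0$. \qed

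\medskip
{\it Step 4. Global stabilization in $L^\infty(0,1)$ and $H^2(0,1)$.}

Since $n$ is bounded, Lemma~\ref{lem6} and \eqref{r1} show that $y^4$ is integrable as a function
of $\xi$. By \eqref{Dy} and \eqref{apriori}, $y$ is bounded and Lipschitz in $\xi$, with constants
independent of the solution. Consequently
\begin{equation}\label{fifth}
|y(s)|^5\le C\int_{\xi(s)}^{\xi(s)+1}y^4\,d\xi .
\end{equation}
It follows that $y(s)\to0$, hence $n(s)\to0$ and $E(t)\to0$. We may now let $T\to\infty$ in
Lemma~\ref{lem6}. With \eqref{r1} and \eqref{basic} this gives
\begin{equation}\label{L4}
\int_{\xi(R)}^\infty y^4\,d\xi\le C\bar n(R)\le Cn(0).
\end{equation}
By \eqref{basic}, \eqref{fifth} and \eqref{L4}, $\sup_sn(s)\le C\big(n(0)+n(0)^{1/5}\big)$. This
proves part 2).

Assume in addition that $\mu\ne-m_*$, so that \eqref{loc} and \eqref{localdecay} hold. Let $J$ be
a positive integer. The right-hand side of \eqref{L4} is bounded on $\X$. Hence, for some
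$j\in\{1,\dots,J\}$, the integral of $y^4$ over $\xi\in[3jR,3(j+1)R]$ is at most $C/J$. For
$s\in[(3j+1)R,(3j+2)R]$, this interval contains $[\xi(s),\xi(s)+1]$. So \eqref{fifth} gives
\[
n\big((3j+2)R\big)\le CJ^{-1/5}.
\]
Fix $J$, independently of the datum, so that the right-hand side is at most $\varepsilon_1$. Up
to time $(3j+2)R\le(3J+2)R$ we have $n\le Cn(0)$ by \eqref{basic}. From that time on we apply
\eqref{localdecay}, which is possible because the system is autonomous. This gives
$n(s)\le Ce^{\gamma s}n(0)$ for all data in $\X$, and hence \eqref{decay}.

The $H^2$ estimate follows from Lemma~\ref{lem2} once $1+v$ is bounded below in terms of
$\delta$. For $s<0$ we have $1+v\ge\delta$, because $f_p^0\le1-\delta$. For $s\ge0$, the
inequalities $-1/b\le\mu<1$ give $1+v\ge\min\{1-a,\,1-y/b\}$, so it suffices to bound $b-y$ below.
By \eqref{Dy} and $z\le b$, we have $D(b-y)\ge-(1+b)(b-y)$. Thus
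\[
b-y(s)\ge\big(b-y(0)\big)e^{-(1+b)(s+R)},
\]
and $b-y(0)$ is bounded below because $l^0\le L-\delta$. On the other hand, by \eqref{decay},
$|y|\le b/2$ after a time independent of the datum. This gives the required lower bound and ends
the proof of Theorem~\ref{thm1}. \qed

\section{Numerical examples}\label{sec4}

The table evaluates \eqref{thresholds} for $L=2$~m and three pairs $(c,l_e)$. The values of
$m_*$ and $b/(a+b)$ are rounded. The last column assumes $\kappa_1\le b/(a+b)$.

\begin{center}
\begin{tabular}{ccccccc}
\hline
$c$ (m)&$l_e$ (m)&$b/(a+b)$&$m_a$&$m_*$&locally exp.\ stable&globally asympt.\ stable\\
\hline
$0.35$&$1.37$&$0.755$&$5/9$&$1.83$&$-m_*<\mu<1$&$-5/9\le\mu<1$\\
$6$&$0.5$&$0.8$&$4$&$24.2$&$-m_*<\mu<1$&$-4\le\mu<1$\\
$0.051$&$1.95$&$0.508$&$1.02$&$1.012$&$-m_*<\mu<1$&$-m_*\le\mu<1$\\
\hline
\end{tabular}
\end{center}

The first row uses the extruder parameters and the interface setpoint of \cite{DSW}. For
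$\mu<-5/9$, the feedback would demand an inlet filling ratio above one when $l$ is close to $L$.
In the second row, global exponential stability holds well outside the range $|\mu|<1$. In the
third row $m_*<m_a$, so each of the two thresholds in \eqref{glob} can be the active one.

\section{Conclusion}\label{sec5}

For the isothermal extruder under proportional pressure feedback, we have found necessary and
sufficient conditions on the gains for local exponential stability and for global asymptotic
stability. When the gains are admissible, a scalar characteristic equation decides global
stability and determines the decay rate. For gains that satisfy \eqref{loc} but are not
admissible, our result is only local. It remains open whether a saturated version of the
feedback is then globally stabilizing. Extending the result to temperature-dependent viscosity
is another natural problem.

\appendix

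\noindent{\bf Proof of Proposition \ref{prop1}.}
By \eqref{solved}, the gains are admissible if and only if $1+\beta y>0$ and $-1<\mu y\le b$ for
all $y\in(-a,b)$. The first condition means that $1+\beta b=1/(1-\kappa_1)\ge0$ and
$1-\beta a\ge0$, which is equivalent to $\kappa_1\le b/(a+b)$. For $\mu\ge0$ the second condition
means $\mu\le1$, since $a<1$. For $\mu<0$ it means $|\mu|b\le1$ and $|\mu|a\le b$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop2}.}
We regard $w=1-d=1/(1+y)$ as a function of $\xi$. The first equation of \eqref{sys} is then
equivalent to the linear equation
\begin{equation}\label{w}
\frac{dw}{d\xi}=1-\big(1+v(\xi)\big)w,\qquad\text{with}\qquad s=S(\xi):=\xi+R-w(\xi).
\end{equation}
The constraint $0<l<L$ reads $w_b<w<R$, where $w_b=1/(1+b)$.

Let the gains be admissible, so that $\mu<1$. Put $s_{-1}=\xi(0)$ and $s_0=S(s_{-1})=0$. Suppose
that $v$ is known on $[s_{-1},s_j]$, where $s_j=S(s_{j-1})>s_{j-1}$, and that $\inf v>-1$ and
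$v\le b$ there. For $j=0$ this holds because the datum is in $\X$. Then \eqref{w} determines $w$
on the same interval. Since
\[
\frac d{d\xi}(w-w_b)\ge-(1+v)(w-w_b),
\]
we have $w>w_b$. Hence $dS/d\xi=(1+v)w$ is bounded above and bounded below by a positive
constant. For $\xi\in(s_{j-1},s_j]$ it follows that $S(\xi)>S(s_{j-1})=s_j\ge\xi$, that is,
$w<R$. Thus $y$ is determined on $[0,s_{j+1}]$, where $s_{j+1}=S(s_j)>s_j$, and it takes its
values in a compact subset of $(-a,b)$. By admissibility, $v=\mu y$ satisfies the same hypotheses
up to $s_{j+1}$, and the induction continues. Each step is forced, which gives uniqueness.

Suppose that $s_j\to s_\infty<\infty$. The function $w$ is uniformly Lipschitz and
$w(s_j)=R-(s_{j+1}-s_j)$, so $w(\xi)\to R$ as $\xi\to s_\infty$. Hence $y(s)\to-a$ and
$v(s)\to-\mu a$ as $s\to s_\infty$. Since $R=1/(1-a)$,
\[
\frac{dw}{d\xi}\longrightarrow1-(1-\mu a)R=-(1-\mu)aR<0 .
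\]
This is impossible for a function that tends to $R$ from below. Therefore the solution of
\eqref{sys} exists for all $s\ge0$. The physical time is recovered from \eqref{time}. It
increases strictly because $1+\beta y>0$, and it tends to infinity because $Y$ is bounded.

For general gains, choose $\varepsilon_0$ so that $|l-l_e|\le2\varepsilon_0$ implies $0<l<L$ and
\eqref{range}. The same construction applies as long as $|l-l_e|\le2\varepsilon_0$. In this range
the steps $s_{j+1}-s_j=R-w(s_j)$ are at least $(l_e-2\varepsilon_0)/\Lambda$. A solution that
stays in $|l-l_e|\le\varepsilon_0$ is therefore global. \qed

\end{document}
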